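# A Short Proof of the Communication Bounds for Private Aggregation in Hierarchical Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, a federator needs the sum of the gradients of $n$ clients and should learn nothing else about them. In a wireless system the gradients pass through $b$ base stations, up to $z$ of which may collude. Egger, Hofmeister, Wachter-Zeh and Bitar gave a lower bound on the communication cost of this task, and a private scheme within a factor $3+\varepsilon$ of the bound, where $\varepsilon=(b-z)/(n+1)$. In this paper, we give a short, self-contained proof of their result. A single counting argument yields both terms of the lower bound. For the scheme, we move the keys from the clients to the base stations. Privacy and cost then take a few lines each, and the factor improves to $1+\varepsilon+\min\{1,\varepsilon\}$.

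## I. Introduction

Each iteration of federated learning ends with the federator adding up gradients that the clients computed on their own data. An individual gradient can expose that data. Private aggregation therefore asks that only the sum be revealed.

In a wireless network, all traffic of a client passes through the base stations in its range, and these must be kept ignorant too. Secret sharing solves this for one client. However, different clients reach different base stations, so their shares cannot all be added together. Forwarding the shares separately would reveal partial sums to the federator.

Egger, Hofmeister, Wachter-Zeh and Bitar [1] studied this problem when clients may collude either with $z$ base stations or with the federator. Their main result [1, Thms. 1–3] determines the communication cost up to a multiplicative factor. If gradients have $d$ symbols and client $i$ reaches $z+v_i$ base stations, every private scheme sends at least
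$$C_{\rm LB}=d\left(\max_{i\in[n]}\frac{z+v_i}{v_i}+\sum_{i=1}^n\frac{z+v_i}{v_i}\right)$$
symbols, and an explicit private scheme sends fewer than $(3+\varepsilon)C_{\rm LB}$, where $\varepsilon=(b-z)/(n+1)$.

*Related work:* Private summation with random masks is classical [2], and was brought to federated learning in [3]. The closest work to ours is [1], and we know of no other proof of its result. An uplink bound of the same form appears in [4] for clients connected to all servers. Later work on hierarchical aggregation [5]–[7] assumes that correlated keys are dealt to the clients beforehand, which leads to different bounds.

Our tools are standard. We use the polynomial secret sharing of [8], [9]. Fixing what an eavesdropper sees and counting what remains is the usual route to bounds on share sizes [10] and on cuts in wiretap networks [11]. Ordering the shares by size also follows [10]. Local conversion of linear shares into additive ones is well known, cf. [12], and [1, Sec. VII] uses it to change the parameters of a sharing. We prove privacy by simulation, as in [13]. The chain that adds up the keys is taken from [1].

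*Contributions:* We simplify each of the three parts of the result.

- *Lower bound.* In [1], the sum in $C_{\rm LB}$ comes from an entropy bound on share sizes and a double count over subsets. The maximum is justified only informally. We obtain both from one observation: any $v_i$ base stations of client $i$ must receive $d$ symbols from it and must also send $d$ symbols.
- *Privacy.* Our clients need no padding keys. Each of the two chains of information inequalities in [1] is replaced by exhibiting one uniform random variable.
- *Cost.* One dimension count replaces the analysis of best and worst connectivity patterns. On every network, the cost is at least $nd$ below the one stated in [1].

We also give short proofs for the unmodified schemes of [1], under partial and full collusion. These are not needed for the main result. We do not treat the extension to relays.

*Outline:* Section II recalls secret sharing. Section III gives the model and proves the lower bound. Section IV constructs and analyzes the scheme, which completes the proof of the main result. Section V treats full collusion, and Section VI concludes.

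## II. Preliminaries

*Notation:* We write $[n]=\{1,\dots,n\}$. Vectors are rows over $\mathbb F_q$. All random variables are discrete, and $\mathrm I(\cdot\,;\cdot)$ denotes mutual information.

*Secret Sharing:* Let $\alpha_1,\dots,\alpha_b\in\mathbb F_q$ be distinct and nonzero, and let $\mathcal U\subseteq[b]$ have size $z+v$ with $v\ge1$. To *share* $\mathbf m\in\mathbb F_q^d$ among $\mathcal U$, cut it into blocks $\mathbf m^{(1)},\dots,\mathbf m^{(v)}\in\mathbb F_q^{d/v}$. Draw independent uniform blocks $\mathbf r^{(1)},\dots,\mathbf r^{(z)}$, and give each $u\in\mathcal U$ the share $f(\alpha_u)$, where
$$f(x)=\sum_{j\in[v]}x^{j-1}\mathbf m^{(j)}+\sum_{j\in[z]}x^{v+j-1}\mathbf r^{(j)}.\tag{1}$$
As in [1], the constructions assume that the field is large enough and that $v$ divides $d$. The lower bound needs neither assumption. We use two properties.

**(S1)** For each fixed $\mathbf m$, any $z$ or fewer shares are jointly uniform. Indeed, for any $z$ indices $u$, the matrix $(\alpha_u^{v+j-1})_{j\in[z],u}$ is a Vandermonde matrix with columns scaled by nonzero constants, so it is invertible.

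**(S2)** Interpolation is linear. Hence $\mathbf m=\sum_{u\in\mathcal U}f(\alpha_u)\mathbf D_{\mathcal U,u}$ for matrices $\mathbf D_{\mathcal U,u}\in\mathbb F_q^{(d/v)\times d}$ that depend only on $\mathcal U$ and $u$.

The shares have total size $d\rho(\mathcal U)$, where
$$\frac b{b-z}\le\rho(\mathcal U):=\frac{|\mathcal U|}{|\mathcal U|-z}\le z+1.\tag{2}$$

## III. Wireless System Architecture

There are $n\ge2$ clients, $b$ base stations and a federator $F$, joined by point-to-point links. Client $i$ holds a gradient $\mathbf g_i\in\mathbb F_q^d$. It reaches a public set $\mathcal U_i\subseteq[b]$ of $z+v_i$ base stations, where $v_i\ge1$. We put $\rho_i=\rho(\mathcal U_i)$. Each party has private randomness, and these random variables are independent of each other and of the gradients.

In a *scheme*, each client uploads to its base stations messages computed from its gradient and its randomness. The base stations and the federator then exchange messages, in any number of rounds. The order and lengths of the messages are fixed in advance. Finally, the federator must output $\mathbf g^\Sigma=\sum_i\mathbf g_i$.

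*Adversary Model:* All parties follow the protocol. A set $\mathcal C$ of at most $z_{\rm UE}$ clients pools its observations either with a set $\mathcal B$ of at most $z$ base stations or with the federator. This is called *partial collusion*. The honest clients form the set $\mathcal H=[n]\setminus\mathcal C$.

*Privacy Measure:* Let $\mathcal G^{\mathcal T}=(\mathbf g_i)_{i\in\mathcal T}$. Let $\mathcal O^{\mathcal C}$, $\mathcal O^{\mathcal B}$ and $\mathcal O^F$ consist of the inputs, randomness and received messages of the respective parties. A scheme is *private* if, for every joint distribution of the gradients and all such $\mathcal C$ and $\mathcal B$,
$$\mathrm I(\mathcal O^{\mathcal C},\mathcal O^{\mathcal B};\mathcal G^{\mathcal H}\mid\mathbf g^\Sigma,\mathcal G^{\mathcal C})=0,\tag{3}$$
$$\mathrm I(\mathcal O^{\mathcal C},\mathcal O^{F};\mathcal G^{\mathcal H}\mid\mathbf g^\Sigma,\mathcal G^{\mathcal C})=0.\tag{4}$$
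In [1] the conditioning is on the sum of the honest gradients, which is equivalent given $\mathcal G^{\mathcal C}$.

*Communication Cost:* The cost $C$ is the total number of symbols of $\mathbb F_q$ sent over all links.

**Theorem 1 (Lower Bound).** *Every private scheme satisfies*
$$C\ge C_{\rm LB}=d\Big(\max_{i\in[n]}\rho_i+\sum_{i\in[n]}\rho_i\Big).$$

*Proof.* Let the gradients be independent and uniform. Fix a client $i$ and a set $\mathcal S\subseteq\mathcal U_i$ of size $v_i$. We claim:

> $(*)$ The base stations in $\mathcal S$ together receive at least $d$ symbols from client $i$, and together send at least $d$ symbols.

Let $\mathbf w$ be what client $i$ sends to its other $z$ base stations. Since $n\ge2$, the gradient $\mathbf g_i$ is independent of $\mathbf g^\Sigma$. By (3) with $\mathcal C=\emptyset$ and $\mathcal B=\mathcal U_i\setminus\mathcal S$,
$$\mathrm I(\mathbf g_i;\mathbf w)\le\mathrm I(\mathbf g_i;\mathbf g^\Sigma)+\mathrm I(\mathbf g_i;\mathbf w\mid\mathbf g^\Sigma)=0.$$
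Condition on any possible values of $\mathbf w$, of the other gradients, and of the randomness of all parties except client $i$. The latter two are independent of $(\mathbf g_i,\mathbf w)$. So $\mathbf g_i$ is still uniform, and the federator's output takes all $q^d$ values.

The only uploads that still vary are those from client $i$ to $\mathcal S$, so the output is a function of them. Now regard the federator and the base stations outside $\mathcal S$ as one unit. Its only inputs that still vary are messages sent by $\mathcal S$, so the output is a function of those as well. Both collections of messages therefore take at least $q^d$ values, which proves $(*)$.

For $u\in\mathcal U_i$, let $\ell_u$ count either the symbols that $u$ receives from client $i$, or the symbols that $u$ sends. In both cases, $(*)$ says that the $v_i$ smallest of the $\ell_u$ have mean at least $d/v_i$. Hence
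$$\sum_{u\in\mathcal U_i}\ell_u\ge(z+v_i)\frac d{v_i}=d\rho_i.$$
By the first case, the clients send at least $d\sum_i\rho_i$ symbols. By the second, the base stations send at least $d\max_i\rho_i$. Each symbol has one sender, so the two bounds add. ∎

**Remark 1.** The conditions that $n\ge2$ and that clients only upload are implicit in [1], whose proof treats the messages of a client as a secret sharing of its gradient. Neither can be dropped. For $n=1$, privacy is vacuous and $2d$ symbols suffice.

For the second condition, let $n=b=2$ and $z=1$, so that $C_{\rm LB}=6d$. Client 1 sends a uniform $\mathbf r$ to station 1 and $\mathbf g_1-\mathbf r$ to station 2. Station 1 passes $\mathbf r$ down to client 2, who sends $\mathbf g_2+\mathbf r$ to station 2. Station 2 sends $\mathbf g^\Sigma$ to the federator. This costs only $5d$. It is private, because each station sees one uniform vector and at most the sum, the federator sees only the sum, and one gradient together with the sum determines the other.

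## IV. Private Aggregation with Partial Collusion

The scheme has two phases. The first turns the clients' shares into $b$ vectors that add up to $\mathbf g^\Sigma$. The second adds these vectors under one-time pads.

*a) Secret Sharing and Local Decoding:* Client $i$ shares $\mathbf g_i$ among $\mathcal U_i$, using a polynomial $f_i$ of the form (1). Base station $u$ computes
$$\mathbf y_u=\sum_{i:\,u\in\mathcal U_i}f_i(\alpha_u)\mathbf D_{\mathcal U_i,u}.$$
By (S2), $\sum_u\mathbf y_u=\mathbf g^\Sigma$. The vector $\mathbf y_u$ lies in the public subspace $\mathcal V_u\subseteq\mathbb F_q^d$ spanned by the rows of the matrices in this sum.

*b) Padding and Key Aggregation:* Base station $u$ draws a uniform key $\mathbf k_u\in\mathcal V_u$. It sends $\mathbf p_u=\mathbf y_u+\mathbf k_u$ to the federator, as $\dim\mathcal V_u$ coordinates in a fixed basis. It also sends the running sum $\mathbf k_1+\dots+\mathbf k_u$ to base station $u+1$, or to the federator if $u=b$. The federator outputs
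$$\sum_u\mathbf p_u-\sum_u\mathbf k_u=\mathbf g^\Sigma.\tag{5}$$

### A. Privacy Analysis

**Theorem 2 (Privacy).** *The scheme satisfies (3) and (4) for every $z_{\rm UE}$.*

*Proof.* It suffices to write the coalition's observations as a function of $\mathbf g^\Sigma$, $\mathcal G^{\mathcal C}$ and a random variable $R$ that is independent of the gradients. The conditional mutual information is then at most $\mathrm I(R;\mathcal G^{[n]})=0$.

For (3), let $R$ consist of the randomness of $\mathcal C$, all keys, and the shares sent by $\mathcal H$ to $\mathcal B$. By (S1), $R$ is uniform for every value of the gradients. Base stations receive only shares and sums of keys, so $R$ and $\mathcal G^{\mathcal C}$ determine the observations.

For (4), let $R$ consist of the randomness of $\mathcal C$ and $(\mathbf p_1,\dots,\mathbf p_b)$. This tuple is uniform on $\mathcal V_1\times\dots\times\mathcal V_b$ whatever the gradients and the clients' randomness are. So $R$ is independent of the gradients. The only other message to the federator is $\sum_u\mathbf k_u$, which equals $\sum_u\mathbf p_u-\mathbf g^\Sigma$ by (5). ∎

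### B. Analysis of Communication Cost

Let $\Lambda=\sum_i\rho_i$. Let $\Pi$ be the sum of $\rho(\mathcal U)$ over the *distinct* sets $\mathcal U$ among $\mathcal U_1,\dots,\mathcal U_n$.

**Theorem 3 (Communication Cost).** *With $\varepsilon=(b-z)/(n+1)$, the scheme has cost*
$$C\le d\big(\Lambda+b+\min\{\Pi,b\}\big)<\big(1+\varepsilon+\min\{1,\varepsilon\}\big)C_{\rm LB}.$$
*In particular, $C<(3+\varepsilon)C_{\rm LB}$.*

*Proof.* The shares cost $d\Lambda$, the running sums cost $db$, and the padded vectors cost $\sum_u\dim\mathcal V_u$. The last sum is at most $db$. It is also at most $d\Pi$, since each distinct set $\mathcal U$ contributes $d\rho(\mathcal U)$ spanning rows in total. This gives the first inequality.

For the second, note that $d\Pi\le d\Lambda<C_{\rm LB}$. Moreover, (2) gives $C_{\rm LB}\ge(n+1)db/(b-z)$, that is, $db\le\varepsilon C_{\rm LB}$. ∎

Theorems 1–3 prove the main result of [1]. They also show that $C_{\rm LB}$ is asymptotically exact as $n/b\to\infty$, whatever the connectivity.

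### C. Comparison with the Original Scheme

In [1, Sec. IV], client $i$ draws a uniform key $\boldsymbol\kappa_i\in\mathbb F_q^d$, shares $\mathbf g_i+\boldsymbol\kappa_i$ among $\mathcal U_i$, and hands $\boldsymbol\kappa_i$ to one base station. Each base station adds the shares of clients with the same set $\mathcal U_i$ and forwards these sums to the federator. The keys are added along the chain of base stations. Our arguments also give [1, Thms. 2 and 3] as stated for that scheme.

**Proposition 1 (Keys at the Clients).** *This scheme is private. Its cost is $C_1=d(n+b+\beta\Lambda)<(3+\varepsilon)C_{\rm LB}$, where $\beta=1+\Pi/\Lambda\in[\frac{n+1}n,2]$. Moreover,*
$$d\Big(n+b+\frac{(n+1)b}{b-z}\Big)\le C_1\le d\big(n+b+2n(z+1)\big).$$

The proof is in Appendix A. Comparing with Theorem 3 gives $C\le C_1-nd$.

For the parameters evaluated in [1], namely $n=10^4$, $b=100$ and $z=3$, we have $\varepsilon<0.01$. For every connectivity, our scheme then has $C<1.02\,C_{\rm LB}$, whereas $C_1\ge C_{\rm LB}+d(n+b)>1.25\,C_{\rm LB}$.

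## V. Private Aggregation with Full Collusion

Under *full collusion*, $\mathcal C$, $\mathcal B$ and the federator all pool their observations. The scheme of [1, Sec. V] fixes sets $\mathcal Y_i,\mathcal X_i\subseteq\mathcal U_i$ of size greater than $z$. Client $i$ draws a uniform key $\boldsymbol\kappa_i$. With independent randomness, it shares $\mathbf g_i+\boldsymbol\kappa_i$ among $\mathcal Y_i$ and $\boldsymbol\kappa_i$ among $\mathcal X_i$.

Clients with the same $\mathcal Y_i$ form a *gradient class*, and clients with the same $\mathcal X_i$ form a *key class*. The base stations add the corresponding shares within each class and send the sums to the federator. The minimum-distance condition imposed in [1] reads as follows.

**(D)** If $\mathcal A$ is a union of gradient classes and $\mathcal A'$ is a union of key classes, then $|\mathcal A\triangle\mathcal A'|>z_{\rm UE}$, unless $\mathcal A=\mathcal A'\in\{\emptyset,[n]\}$.

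**Proposition 2 (Privacy with Full Collusion, [1, Thm. 5]).** *Under (D),*
$$\mathrm I(\mathcal O^{\mathcal C},\mathcal O^{\mathcal B},\mathcal O^F;\mathcal G^{\mathcal H}\mid\mathbf g^\Sigma,\mathcal G^{\mathcal C})=0.$$

The proof, in Appendix B, reads (D) as the edge connectivity of a graph. Connectivity plays a similar role for pairwise masks in [14], [15].

## VI. Conclusion

We reproved the communication bounds of [1] with one counting argument and a scheme whose keys are drawn by the base stations. The scheme is within a factor $1+2\varepsilon$ of the lower bound, so it is nearly optimal when clients far outnumber base stations. These bounds do not determine the exact cost when $b$ is comparable to $n$ or larger.

## Appendix

### A. Proof of Proposition 1

The proof of (3) in Theorem 2 applies unchanged, with the $\boldsymbol\kappa_i$ as the keys. For (4), let $R$ consist of the randomness of $\mathcal C$ and the polynomials of the honest clients. Their coefficients are jointly uniform for every value of the gradients, so $R$ is independent of the gradients. Together with $\mathcal G^{\mathcal C}$, it determines every polynomial, and hence all forwarded sums and $\sum_i(\mathbf g_i+\boldsymbol\kappa_i)$. Subtracting $\mathbf g^\Sigma$ gives the remaining message $\sum_i\boldsymbol\kappa_i$.

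The keys, the chain, the shares and the forwarded sums cost $dn$, $db$, $d\Lambda$ and $d\Pi$, respectively. The range of $\beta$ follows from $\Lambda/n\le\max_i\rho_i\le\Pi\le\Lambda$, and the displayed bounds then follow from (2). Finally, $n\le\Lambda$ gives $C_1\le3d\Lambda+db<(3+\varepsilon)C_{\rm LB}$. ∎

### B. Proof of Proposition 2

Form a bipartite multigraph with the gradient classes on one side and the key classes on the other. Each client is an edge joining its two classes. The edges leaving a set of vertices are exactly $\mathcal A\triangle\mathcal A'$, where $\mathcal A$ and $\mathcal A'$ are the unions of its gradient classes and of its key classes. By (D), every nontrivial cut contains an honest edge, so there is a spanning tree of honest edges.

Take two gradient tuples with the same $\mathbf g^\Sigma$ and $\mathcal G^{\mathcal C}$. We must show that the observations have the same distribution under both. Their difference $(\boldsymbol\Delta_i)$ vanishes on $\mathcal C$ and sums to zero. Choose vectors $\boldsymbol\delta_i$, zero off the tree, such that
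$$\sum_{i\in\mathcal P}(\boldsymbol\Delta_i+\boldsymbol\delta_i)=\mathbf 0\quad\text{and}\quad\sum_{i\in\mathcal Q}\boldsymbol\delta_i=\mathbf 0\tag{6}$$
for every gradient class $\mathcal P$ and every key class $\mathcal Q$. To find them, repeatedly use the edge at a leaf to satisfy that leaf's equation, and delete the leaf. The equation at the last vertex holds automatically, because the left sides in each of the two families add up to $\sum_i\boldsymbol\delta_i$.

For each class, fix $z$ of its base stations, including all those in $\mathcal B$. By the invertibility in (S1), every message has a unique polynomial of the form (1) that vanishes at these $z$ evaluation points. This polynomial is linear in the message. To the two polynomials of client $i$, add the polynomials so obtained for $\boldsymbol\Delta_i+\boldsymbol\delta_i$ and for $\boldsymbol\delta_i$, respectively.

This turns an execution on the first tuple into an execution on the second. It translates the honest clients' uniform randomness by a fixed vector, so it preserves probabilities. It changes nothing held by $\mathcal C$ or $\mathcal B$. By (6) and linearity, it changes no sum sent to the federator. ∎
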